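# Beyond Minimax: Elementary Proofs for Fair Multi-Class Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the projection of a multi-class classifier onto group-fairness constraints. Alghamdi et al. showed that the finite-sample projection is a multiplicative tilt of the base classifier, with parameters given by a strongly convex dual problem. We prove this theorem using only compactness and differentiation. The dual solution is a multiple of the optimal slack variable, so no minimax, separation, or Lagrange-multiplier theorem is needed. We also derive the convergence and sample-complexity guarantees for their algorithm, `FairProjection`, from a single one-step inequality.

## 1 Introduction

A trained classifier can be made fairer without retraining, by moving its scores to the nearest scores that meet the fairness requirements. Alghamdi, Hsu, Jeong, Wang, Michalak, Asoodeh, and Calmon [AHJ+22] developed this idea for multi-class prediction from finitely many samples. Their main result, Theorem 2 of that paper, replaces an optimization over classifiers by a strongly convex problem with one variable per constraint. Their Theorems 3 and 4 analyze an algorithm for the latter problem.

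Their proof of the main result obtains the dual variables from a saddle-point theorem. It imports a lemma to recover the classifier, and it uses a separate truncation for divergences such as cross-entropy. We avoid all three steps by observing that the dual variables are already present in the primal problem. Each constraint has a quadratically penalized slack, whose optimal value is the positive part of the violation. After rescaling, this vector is the dual solution.

The contributions of this note are: (i) a short, self-contained proof of the main theorem, for every divergence it covers; (ii) a direct proof of exponential convergence of `FairProjection`, with no rank condition on the constraints; (iii) a proof that $O(\log N)$ iterations reach population error $O(N^{-1/2})$, with a rate that is uniform as the regularizer vanishes.

| Result | Ingredients in [AHJ+22] | Ingredients here |
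|---|---|---|
| Tilt and strong duality (Theorem 1) | Ekeland–Témam minimax theorem; imported tilt lemma; truncation when $f(0^+)=\infty$ | Eliminate the slack and differentiate |
| Convergence (Theorem 2) | General ADMM rate theorem; perturbation to full rank | Expand one square (Lemma 1) |
| Sample complexity (Theorem 3) | General ADMM rate theorem; imported multiplier bound; regularized population problem; stability theorem | Lemma 1; Hoffman's bound (proved below); Hoeffding's inequality |

**Table 1.** What each proof relies on.

**Related work.** The population tilt formula is due to [AAW+20]. Among later works, [CHT25] derive an entropic version from Sion's minimax theorem, and [ZLF+26] solve a Lagrangian dual and then verify that there is no duality gap. One can also obtain Theorem 1 from Slater's condition and the Karush–Kuhn–Tucker theorem. That route still needs existence, positivity, and stationarity of the minimizer, and it delegates the multiplier to a separation theorem. Here a formula supplies the multiplier.

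The devices we use are classical. Reading multipliers off a quadratic penalty is the idea of McShane's proof of the multiplier rule [McS73] and of augmented Lagrangians [Roc73]. In our setting the penalty is part of the problem, so no limit is needed. The potential in Lemma 1 is the standard one for ADMM [BPC+11], whose linear convergence under strong convexity is well known [LM79, DY16, GB17]. Replacing strong convexity by Hoffman's bound [Hof52] follows [LT92]; see [PVZ21] for splitting methods. The idea of proving linear convergence only down to the statistical error is from [ANW12].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $m_+$ for the entrywise positive part of $m$, and $\Delta_C$ for the probability simplex on $[C]=\{1,\dots,C\}$. The subscript $c$ denotes a class, and $t$ denotes an iteration. The average over the sample $\mathbb X=\{X_i\}_{i\in[N]}$ is $\widehat{\mathbb E}$. For $a,a':\mathbb X\to\mathbb R^C$, we set $\langle a,a'\rangle=\widehat{\mathbb E}[a^\top a']$ and $\|a\|^2=\langle a,a\rangle$.

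## 2 Setting and preliminaries

**Classifiers and constraints.** A classifier is a map $h:\mathcal X\to\Delta_C$, and $p=h^{\rm base}$ is the base classifier. The fairness requirements take the form $\mathbb E[G(X)h(X)]\le0$ for a given $G:\mathcal X\to\mathbb R^{K\times C}$. For $\lambda\in\mathbb R^K$, define
$$(B\lambda)(x)=-G(x)^\top\lambda,\qquad\text{so that}\qquad \langle B\lambda,a\rangle=-\lambda^\top\widehat{\mathbb E}[Ga].$$
This function is called $v(x;\lambda)$ in [AHJ+22].

**Divergences.** With $f(0)=f(0^+)$, which may be infinite, set
$$D_f(q\|p)=\sum_{c}p_cf(q_c/p_c),\qquad D_f^{\rm conj}(v,p)=\sup_{q\in\Delta_C}\ v^\top q-D_f(q\|p).$$

**Assumption 1.**
- **(i)** $f$ is strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=0$ and $f'(0^+)=-\infty$, and every $p_c(x)$ is positive.
- **(ii)** $G$ and $p$ are measurable, $G$ is bounded, and $p_{\min}=\inf_{c,x}p_c(x)>0$.
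- **(iii)** Some measurable classifier $\bar h$ satisfies $\mathbb E[G\bar h]<0$.

These conditions follow from Assumption 1 of [AHJ+22]. We denote the inverse of $f'$ by $\phi$.

## 3 The finite-sample projection

Fix $\tau_1,\tau_2>0$ and set $\zeta=\tau_2^2/(2\tau_1)$. The primal problem, over $h:\mathbb X\to\Delta_C$, $a:\mathbb X\to\mathbb R^C$, and $b\in\mathbb R^K$, is
$$\text{minimize}\ \ \widehat{\mathbb E}[D_f(h\|p)]+\tau_1\big(\|a\|^2+|b|^2\big)\quad\text{subject to}\ \ \widehat{\mathbb E}[G(h+\tau_2a)]\le\tau_2b.\tag{1}$$
The dual problem is to minimize, over $\lambda\in\mathbb R_+^K$,
$$J(\lambda)=\widehat{\mathbb E}\big[D_f^{\rm conj}(B\lambda,p)\big]+\frac\zeta2\big(\|B\lambda\|^2+|\lambda|^2\big).\tag{2}$$
The last term is written $\frac\zeta2\|\mathcal G_N^\top\lambda\|_2^2$ in [AHJ+22]. The first term is an average of suprema of affine functions, so $J$ is strongly convex.

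**Theorem 1** ([AHJ+22, Theorem 2]). *Under Assumption 1(i), problem (1) has a unique solution, and $J$ has a unique minimizer $\hat\lambda$ on $\mathbb R_+^K$. The optimal value of (1) is $-J(\hat\lambda)$, and the optimal classifier is*
$$h^{{\rm opt},N}_c(x)=p_c(x)\,\phi\big((B\hat\lambda)_c(x)+\gamma(x)\big),\qquad (x,c)\in\mathbb X\times[C],\tag{3}$$
*where $\gamma(x)$ is the unique number for which these entries sum to one.*

*Proof.* See Appendix A.1. ∎

## 4 Guarantees for the algorithm

In this section $f(s)=s\log s$, as in Theorems 3 and 4 of [AHJ+22]. Then $D_f^{\rm conj}(v,p)=\log\sum_cp_ce^{v_c}$. Its gradient in $v$ is
$$\sigma(v)=\Big(p_ce^{v_c}\Big/\sum_{c'}p_{c'}e^{v_{c'}}\Big)_{c\in[C]},$$
which we apply pointwise in $x$. Formula (3) becomes $h^{{\rm opt},N}=\sigma(B\hat\lambda)$.

**The iteration.** Fix $\rho>0$ and initializers with $|\lambda_0|,\|w_0\|\le\beta$. `FairProjection` is ADMM applied to (2):
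$$\begin{aligned}
v_{t+1}&=\operatorname*{argmin}_{v}\ \widehat{\mathbb E}[D_f^{\rm conj}(v,p)]+\tfrac\zeta2\|v\|^2+\langle w_t,v\rangle+\tfrac\rho2\|v-B\lambda_t\|^2,\\
\lambda_{t+1}&=\operatorname*{argmin}_{\lambda\ge0}\ \tfrac\zeta2|\lambda|^2-\langle w_t,B\lambda\rangle+\tfrac\rho2\|v_{t+1}-B\lambda\|^2,\\
w_{t+1}&=w_t+\rho(v_{t+1}-B\lambda_{t+1}).
\end{aligned}\tag{4}$$
Its output is $h_t=\sigma(B\lambda_t)$. The printed $\lambda$-update in [AHJ+22] has $w_i+v_i$ where the ADMM step defining it gives $w_i+\rho v_i$. We follow the ADMM step, which is what that paper analyzes.

**Convergence.** For a fixed regularizer, the iterates converge exponentially, at a rate that does not depend on the sample.

**Theorem 2** (cf. [AHJ+22, Theorem 3]). *Suppose Assumption 1(i)–(ii) holds, and let*
$$r=\frac{\min(\rho,\zeta)^2}{4\rho^2+4(1+\zeta)^2}.$$
*There is a constant $A$, depending only on $\rho,\zeta,\beta$, and $G$, such that for all $t\ge1$,*
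$$|\lambda_t-\hat\lambda|\le Ae^{-rt},\qquad \max_{x\in\mathbb X,\ c\in[C]}\Big|\log\frac{h_{t,c}(x)}{h_c^{{\rm opt},N}(x)}\Big|\le Ae^{-rt}.$$

*Proof.* See Appendix A.2. ∎

Thus $O(\log N)$ iterations give any prescribed inverse-polynomial accuracy. Each iteration solves $N+1$ problems of fixed dimension. Counting each at unit cost, the running time is $O(N\log N)$.

**Remark 1.** The error is stated as $O(e^{-t})$ in [AHJ+22], while the proof there gives $O(e^{-rt})$ for some $r>0$. The constant $r$ cannot be dropped. Take $G\equiv(1,-1)$, $p\equiv(\frac12,\frac12)$, $\rho=1$, and $\zeta=2$. Then $\hat\lambda=0$, and $v_t=0$, $\lambda_t=2^{-t}$, $w_t=B\lambda_t-p$ satisfy (4).

**Sample complexity.** Now let the $X_i$ be i.i.d. with law $P_X$, and define
$$D(\lambda)=\mathbb E\big[D_f^{\rm conj}(B\lambda,p)\big],\qquad D^\star=\inf_{\lambda\ge0}D(\lambda).$$

**Theorem 3** (cf. [AHJ+22, Theorem 4]). *Under Assumption 1, there are $A',r'>0$, depending only on $P_X,G,p,\rho$, and $\beta$, with the following property. If $\zeta\in(0,1]$, $\delta\in(0,1)$, and $N\ge A'\log(2/\delta)$, then with probability at least $1-\delta$,*
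$$D(\lambda_t)\le D^\star+A'\Big(e^{-r't}+\zeta+\sqrt{\log(2/\delta)/N}\Big)\qquad\text{for all }t\ge1.$$
*In particular, for fixed $\delta$, the choices $\zeta=\Theta(N^{-1/2})$ and $t\ge\frac1{2r'}\log N$ give $D(\lambda_t)\le D^\star+O(N^{-1/2})$.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** The proof in [AHJ+22] cites [DY16] for a rate independent of $N$. That rate depends on the modulus of strong convexity, which is $\zeta$ and tends to zero, so uniformity requires a further argument. Appendix A.3 supplies one.

## 5 Final remarks and limitations

The main theorem needs no duality theory, because its slack variables are its multipliers. As in [AHJ+22], the algorithmic results are proved for the KL-divergence and assume that the subproblems in (4) are solved exactly. The rate in Theorem 2 deteriorates as $\zeta\to0$. The rate in Theorem 3 does not, but it depends on the population through a constant that we do not estimate.

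## Appendix A: Proofs

Appendix A.1 is the complete proof of the main theorem. Appendices A.2 and A.3 treat the algorithm.

### A.1 Proof of Theorem 1: the slack is the multiplier

**Eliminating the slack.** Put $\alpha=\tau_2a$ and $m=\widehat{\mathbb E}[G(h+\alpha)]$. The constraint reads $\tau_2b\ge m$, so the unique best choice of $b$ is $m_+/\tau_2$. It remains to minimize
$$\Phi(h,\alpha)=\widehat{\mathbb E}[D_f(h\|p)]+\frac1{2\zeta}\big(\|\alpha\|^2+|m_+|^2\big)$$
over all classifiers $h$ and all $\alpha$. This function is finite at $(p,0)$, has compact sublevel sets, and is strictly convex where finite. It therefore has a unique minimizer, which we now call $(h,\alpha)$.

Every entry of $h$ is positive. Indeed, the convex function $s\mapsto\Phi(h+s(p-h),\alpha)$ on $[0,1]$ is minimized at $0$, so its derivative on $(0,1)$ is nonnegative. An entry $h_c(x)=0$ would contribute to this derivative a positive multiple of $f'(s)$, which tends to $-\infty$ as $s\downarrow0$. The contributions of the positive entries and of the penalty stay bounded.

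**The tilt.** Define
$$\lambda=m_+/\zeta\ \ge0.$$
This is the gradient of $|m_+|^2/(2\zeta)$ with respect to $m$. The gradient of the same term with respect to $h$ or $\alpha$, for the inner product $\langle\cdot,\cdot\rangle$, is thus $-B\lambda$. Stationarity in $\alpha$, and in $h(x)$ along the simplex, gives
$$\alpha=\zeta B\lambda,\qquad f'\big(h_c(x)/p_c(x)\big)=(B\lambda)_c(x)+\gamma(x)\tag{5}$$
for some $\gamma(x)$ independent of $c$. Applying $\phi$ yields (3) with parameter $\lambda$. Since $\phi$ is strictly increasing, normalization determines $\gamma(x)$.

**The dual.** By (5), $h(x)$ is a stationary point of the concave function $q\mapsto q^\top(B\lambda)(x)-D_f(q\|p(x))$ on $\Delta_C$, and hence maximizes it. Taking $q=h(x)$ in the definition of $D_f^{\rm conj}$ therefore gives
$$J(\mu)\ge\langle B\mu,h\rangle-\widehat{\mathbb E}[D_f(h\|p)]+\frac\zeta2\big(\|B\mu\|^2+|\mu|^2\big),\quad\text{with equality at }\mu=\lambda.$$
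The gradient of the right side at $\lambda$ is $-\widehat{\mathbb E}[G(h+\zeta B\lambda)]+\zeta\lambda=m_+-m$. This vector is nonnegative and orthogonal to $\lambda$. Expanding the quadratic about $\lambda$ shows that
$$J(\mu)\ge J(\lambda)+\frac\zeta2|\mu-\lambda|^2\qquad\text{for all }\mu\ge0.$$
So $\lambda$ is the unique minimizer $\hat\lambda$. Finally,
$$\Phi(h,\alpha)+J(\lambda)=\langle B\lambda,h+\alpha\rangle+\zeta|\lambda|^2=\lambda^\top(m_+-m)=0.\qquad∎$$

### A.2 Proof of Theorem 2: a one-step inequality

Let $\Pi$ be the orthogonal projection of $\mathbb R^C$ onto $\mathbf 1^\perp$. Then $\sigma(v)$ depends only on $\Pi v$. The Jacobian $\nabla\sigma=\operatorname{diag}(\sigma)-\sigma\sigma^\top$ has quadratic form $z\mapsto\operatorname{Var}_{c\sim\sigma}(z_c)\le|\Pi z|^2$, so
$$0\preceq\nabla\sigma\preceq\Pi\preceq I.\tag{6}$$

Set $T(v)=\sigma(v)+\zeta v$ and $L=1+\zeta$, so that $\nabla J(\mu)=\zeta\mu-\widehat{\mathbb E}[G\,T(B\mu)]$. Integrating (6) along a segment gives $\sigma(v)-\sigma(v')=S(v-v')$ with $S$ symmetric and $0\preceq S\preceq I$. Hence $T$ is $L$-Lipschitz. Since $S^2+\zeta^2I\preceq(S+\zeta I)^2\preceq L(S+\zeta I)$, we also have
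$$\|\sigma(v)-\sigma(v')\|^2+\zeta^2\|v-v'\|^2\le\|T(v)-T(v')\|^2\le L\langle T(v)-T(v'),v-v'\rangle.\tag{7}$$

For any $\mu\in\mathbb R_+^K$, optimal or not, define
$$\begin{aligned}
V_t(\mu)&=\rho\|B(\lambda_t-\mu)\|^2+\rho^{-1}\|w_t+T(B\mu)\|^2,\\
R_t(\mu)&=\|w_t+T(B\mu)\|^2+\|h_t-\sigma(B\mu)\|^2+\zeta^2\|B(\lambda_t-\mu)\|^2.
\end{aligned}$$

**Lemma 1.** *With $d=\lambda_{t+1}-\mu$ and $\kappa=\rho/(2\rho^2+2L^2)$,*
$$V_t(\mu)-V_{t+1}(\mu)\ge\kappa R_t(\mu)+2\nabla J(\mu)^\top d+2\zeta|d|^2.$$

*Proof.* Write
$$u_t=B(\lambda_t-\mu),\quad y_t=w_t+T(B\mu),\quad e=v_{t+1}-B\lambda_t,\quad z=T(v_{t+1})-T(B\mu).$$
The optimality conditions for the first two updates in (4), and the third update, give respectively
$$z=-(y_t+\rho e),\qquad \langle w_{t+1},Bd\rangle\ge\zeta\lambda_{t+1}^\top d,\qquad y_{t+1}+\rho u_{t+1}=y_t+\rho u_t+\rho e.$$
Take squared norms in the third relation, divide by $\rho$, and substitute the first. The result is
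$$V_t-V_{t+1}=\rho\|e\|^2+2\langle z,u_t+e\rangle+2\langle y_{t+1},u_{t+1}\rangle.$$
By the second relation, $\langle y_{t+1},u_{t+1}\rangle\ge\nabla J(\mu)^\top d+\zeta|d|^2$. Since $u_t+e=v_{t+1}-B\mu$, (7) gives $\langle z,u_t+e\rangle\ge\|z\|^2/L$. Finally, by (7) and the triangle inequality,
$$R_t\le\|y_t\|^2+\|T(B\lambda_t)-T(B\mu)\|^2\le(\|z\|+\rho\|e\|)^2+(\|z\|+L\|e\|)^2.$$
As $4\kappa\le1/L$, this implies $\kappa R_t\le\|z\|^2/L+\rho\|e\|^2$, and the lemma follows. ∎

To prove Theorem 2, take $\mu=\hat\lambda$. Optimality gives $\nabla J(\hat\lambda)^\top d\ge0$. Also $\kappa R_t\ge\kappa\min(\rho,\zeta^2/\rho)V_t=2rV_t$. Therefore
$$V_{t+1}(\hat\lambda)+2\zeta|\lambda_{t+1}-\hat\lambda|^2\le(1-2r)V_t(\hat\lambda),\tag{8}$$
and $|\lambda_t-\hat\lambda|^2\le e^{-2rt}V_0(\hat\lambda)/(2\zeta)$ for $t\ge1$.

Taking $q=p$ in the conjugate gives
$$0=J(0)\ge J(\hat\lambda)\ge-\|B\hat\lambda\|+\tfrac\zeta2\big(\|B\hat\lambda\|^2+|\hat\lambda|^2\big).$$
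Thus $|\hat\lambda|\le2/\zeta$, which bounds $V_0(\hat\lambda)$ independently of the sample. The claim about $h_t$ follows because $G$ is bounded and $|\log\sigma_c(v)-\log\sigma_c(v')|\le2|v-v'|$. ∎

### A.3 Proof of Theorem 3: comparing with the population solutions

We apply Lemma 1 with $\mu$ a population minimizer. Such minimizers need not be unique, so we use the following case of Hoffman's bound [Hof52]. Its proof is a folklore argument on sign patterns.

**Lemma 2.** *For every matrix $\Gamma$ with $K$ columns there is $H<\infty$ with the following property. For all $\lambda,\lambda'\in\mathbb R_+^K$, some $\mu\in\mathbb R_+^K$ satisfies $\Gamma\mu=\Gamma\lambda'$ and $|\mu-\lambda|\le H|\Gamma(\lambda'-\lambda)|$.*

*Proof.* Among the solutions of $\Gamma\mu=\Gamma\lambda'$ lying coordinatewise between $\lambda$ and $\lambda'$, choose the one closest to $\lambda$, and put $e=\mu-\lambda$. The closed cone $\{(s_ke_k)_k:s\in\mathbb R_+^K\}$ contains no nonzero $z\in\ker\Gamma$, since otherwise $\mu-\theta z$ would be a closer choice for small $\theta>0$. By compactness of its unit vectors, $|z|\le H|\Gamma z|$ on this cone for some $H$. There are at most $3^K$ such cones, so one $H$ serves for all of them. Take $z=e$. ∎

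Below, the constants in $\lesssim$ and $O(\cdot)$ depend only on $P_X,G,p,\rho$, and $\beta$. Set $\varepsilon=\zeta+\sqrt{\log(2/\delta)/N}$, and note that $\varepsilon\lesssim1$.

**The population problem.** Choose $\eta>0$ with $\mathbb E[G\bar h]\le-2\eta\mathbf 1$. Taking $q=\bar h$ in the conjugate gives $D(\lambda)\ge2\eta|\lambda|_1+\log p_{\min}$ for $\lambda\ge0$. So the minimizers of $D$ on $\mathbb R_+^K$ form a nonempty compact set. Fix one of them, $\lambda^\star$, and put
$$h^\star=\sigma(B\lambda^\star),\qquad g=\nabla D(\lambda^\star)=-\mathbb E[Gh^\star],\qquad M=\mathbb E[G\Pi G^\top],$$
$$\ell(\lambda)=g^\top(\lambda-\lambda^\star),\qquad Q(\lambda)=|M^{1/2}(\lambda-\lambda^\star)|^2.$$
Optimality gives $\ell\ge0$ on $\mathbb R_+^K$. Taylor's formula and (6) give
$$D(\lambda)-D^\star\le\ell(\lambda)+Q(\lambda).\tag{9}$$
Thus $\Lambda=\{\mu\ge0:\ell(\mu)=Q(\mu)=0\}$ consists of minimizers and is compact.

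**The sample.** Hoeffding's inequality [Hoe63] states that the average of $N$ i.i.d. variables in $[-b,b]$ lies within $b\sqrt{2\log(2/\delta)/N}$ of its mean with probability at least $1-\delta$. By a union bound over entries, with probability at least $1-\delta$ the sample averages of $G\bar h$, $Gh^\star$, and $G\Pi G^\top$ are all within $O(\sqrt{\log(2/\delta)/N})$ of their means. We work on this event, and take $A'$ large enough that $\widehat{\mathbb E}[G\bar h]\le-\eta\mathbf 1$.

Almost surely, each $\Pi G(X_i)^\top$ vanishes on a fixed basis of $\ker M$. Hence $\sigma(B\mu)=h^\star$ on the sample for all $\mu\in\Lambda$. It follows that
$$\|T(B\mu)-h^\star\|\lesssim\varepsilon,\qquad|\nabla J(\mu)-g|\lesssim\varepsilon\qquad\text{for all }\mu\in\Lambda.\tag{10}$$

**Bounded iterates.** Since $0\ge J(\hat\lambda)\ge\eta|\hat\lambda|_1+\log p_{\min}$, we have $|\hat\lambda|\lesssim1$. By (8), $V_t(\hat\lambda)\le V_0(\hat\lambda)\lesssim1$. Consequently, for $t\ge1$,
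$$\|w_t\|\lesssim1,\qquad \eta|\lambda_t|_1\le\langle B\lambda_t,\bar h\rangle\le\|B\lambda_t\|\lesssim1.$$
The entries of $h_t$ and $h^\star$ are therefore bounded away from zero, where the logarithm is Lipschitz. Since $\Pi B(\lambda_t-\lambda^\star)=\Pi(\log h_t-\log h^\star)$, we obtain
$$Q(\lambda_t)=\|\Pi B(\lambda_t-\lambda^\star)\|^2+O(\varepsilon)\lesssim\|h_t-h^\star\|^2+\varepsilon.\tag{11}$$

**Contraction.** For $t\ge1$, define the nonnegative quantities
$$\Psi_t=\min_{\mu\in\Lambda}V_t(\mu)+2\ell(\lambda_t),\qquad Z_t=\|w_t+h^\star\|^2+Q(\lambda_t)+\ell(\lambda_t).$$
Apply Lemma 1 at a point $\mu$ attaining the minimum in $\Psi_t$. By (10), $\nabla J(\mu)^\top d=\ell(\lambda_{t+1})+O(\varepsilon)$, so
$$\Psi_t-\Psi_{t+1}\ge\kappa R_t(\mu)+2\ell(\lambda_t)-O(\varepsilon).$$
Here $\kappa\ge\rho/(2\rho^2+8)$ for every $\zeta\le1$. With (10) and (11), this gives a constant $c_0>0$ such that
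$$\Psi_t-\Psi_{t+1}\ge c_0Z_t-O(\varepsilon).\tag{12}$$

Next, apply Lemma 2 to $\lambda_t$ and $\lambda^\star$, with $\Gamma$ formed by stacking $g^\top$ and $M^{1/2}$. It yields $\mu'\in\Lambda$ with
$$|\lambda_t-\mu'|^2\lesssim\ell(\lambda_t)^2+Q(\lambda_t)\lesssim Z_t,$$
where we used $0\le\ell(\lambda_t)\lesssim1$. By (10), $\Psi_t\le V_t(\mu')+2\ell(\lambda_t)\lesssim Z_t+\varepsilon$.

Substituting this into (12) gives $\Psi_{t+1}\le(1-r')\Psi_t+O(\varepsilon)$ for a constant $r'\in(0,1)$. Since $\Psi_1\lesssim1$, we get $\Psi_t\lesssim e^{-r't}+\varepsilon$. Finally, (9), (12), and $\Psi_{t+1}\ge0$ give
$$D(\lambda_t)-D^\star\le Z_t\lesssim\Psi_t+\varepsilon\lesssim e^{-r't}+\varepsilon.\qquad∎$$
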